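# Cardinality-Constrained Linear Systems with Few Rows and Small Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bienstock proved that testing feasibility of a box-constrained linear system with a limit on the number of positive variables is NP-complete with three rows and large coefficients. We study systems with $n$ variables, $m$ rows and integer matrix entries of absolute value at most $\Delta$. With arbitrary upper bounds written in binary, the problem is NP-complete for two rows and $\Delta\le n^\varepsilon$, and for $0/1$ matrices with $\varepsilon\log n$ rows. For nonnegative matrices, $m\ge3$ and large $(\Delta+1)^m$, it encodes Subset Sum with $\Omega((\Delta+1)^m)$ items and reduces to an integer program with $O((\Delta+1)^m)$ variables. With unit upper bounds and entries of either sign, it is solvable in $(\Delta+1)^{O(m^2)}$ times polynomial time. This exponent cannot be lowered to $O(m)$ unless FPT = W[1], nor to $O(m^{2-\varepsilon})$ unless 3-SAT with $N$ clauses is solvable in time $2^{O(N^{1-\varepsilon/2})}$.

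## 1 Introduction.

This paper concerns the feasibility of systems **(P)** of the form

$$Ax\ge b, \tag{1}$$

$$|supp(x)|\le K, \tag{2}$$

$$0\le x_j\le u_j,\qquad j=1,\dots,n. \tag{3}$$

Here $A$ is an integer $m\times n$ matrix with entries of absolute value at most $\Delta\ge1$, $b$ is an integer vector, $K$ and the $u_j$ are positive integers, and $supp(x)=\{j:x_j>0\}$. The system has *unit bounds* if every $u_j$ equals 1. We write $L$ for its binary length, and $\mathrm{poly}(L)$ for a polynomial whose degree is an absolute constant. Logarithms are to base 2. Throughout,

$$D=\Delta+1,\qquad T=D^m .$$

Such systems are the feasible regions of the portfolio models of Bienstock [1]. Theorem 1.1 of that paper states that feasibility is NP-complete with unit bounds and three rows. Its proof places the numbers of a partition problem in $A$, and the hardness is attributed to those numbers. We ask how hard the problem remains when both the number of rows and the entries of $A$ are small. The answer depends on $T$, and it is very different for arbitrary and for unit bounds.

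### 1.1 Previous work

With one row, it suffices to take the $K$ largest positive contributions. Two rows already give NP-hardness when the entries are large; see de Farias and Nemhauser [5] and [3, Theorem 3]. Wojtczak [17] showed that Subset Sum is strongly NP-complete for rational weights. Since scaling a column moves its denominator into the upper bound, his result is close to the two-row case of Corollary 1.2(a) below. We borrow his use of prime denominators for that case.

Bruckmeier, Hunkenschröder and Weismantel [3] minimize $\|Ax-b\|_2$ subject to (2) and unit bounds in $(m\Delta)^{O(m^2)}\mathrm{poly}(n,\|b\|_1)$ operations. For arbitrary bounds their running time gains a factor $\|u\|_\infty^m$, and they note that a logarithmic dependence on $u$ would need other methods. They give no lower bound on the exponent $m^2$.

For pure integer programs with small entries, Knop, Pilipczuk and Wrochna [14] encode 3-SAT instances of size $N$ in $O(N/\log N)$ rows. For bounded integer programs with a fixed number of rows, the dependence on $\Delta$ has recently been reduced to $\Delta^{O(m)}$; see [4]. The lower bounds for sparse regression in [9], [10] concern the dependence on $n$ and $K$, rather than on $m$ and $\Delta$.

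The Exponential Time Hypothesis has been reported false; see Gaspers [7] and the preprints cited there. We therefore do not use it. Our theorems are unconditional reductions and algorithms, and each hardness consequence is stated with the assumption it needs.

### 1.2 Arbitrary upper bounds

Subset Sum asks, for positive integers $w_1,\dots,w_N,W$, whether some of the $w_i$ add up to $W$.

**Theorem 1.1** *Consider systems (P) with entries in $\{0,\dots,\Delta\}$ and arbitrary upper bounds.*

*(a) There is an absolute constant $C$ with the following property. Let $N\ge2$, and suppose that $m\ge3$ and $T\ge CN$, or that $m=2$ and $T\ge CN\log N$. Then any Subset Sum instance with $N$ items can be transformed into an equivalent such system with $m$ rows, $n=4N$ and $K=2N$. The time is polynomial in $m$, $\Delta$ and the length of the instance.*

*(b) Any such system can be transformed in polynomial time into an equivalent integer linear program with at most $2T$ variables.*

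An integer linear program with $p$ variables can be solved in time $p^{O(p)}\mathrm{poly}(L)$ by Kannan's algorithm [13], and in time $2^{O(p)}\mathrm{poly}(L)$ by the algorithm of the recent preprint [12].

**Corollary 1.2** *The following hold for the systems of Theorem 1.1.*

*(a) For every fixed $\varepsilon>0$, feasibility is NP-complete for two rows and $\Delta\le n^\varepsilon$. It is also NP-complete for $0/1$ matrices with at most $\varepsilon\log n$ rows.*

*(b) Feasibility can be decided in time $T^{O(T)}\mathrm{poly}(L)$, and with [12] in time $2^{O(T)}\mathrm{poly}(L)$.*

*(c) Suppose it can be decided in time $2^{o(T)}\mathrm{poly}(L)$ for some fixed $m\ge3$, or for some fixed $\Delta$. Then Subset Sum can be solved in $2^{o(N)}$ times polynomial time.*

Multiplying column $j$ by $u_j$ produces unit bounds, so part (a) contains Bienstock's theorem and its two-row version. It also shows that no running time $(m\Delta)^{O(m^2)}\mathrm{poly}(L)$ is possible for arbitrary bounds unless P = NP.

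Parts (b) and (c) match up to the constant in the exponent, provided Subset Sum needs exponential time. The best bound we know for that problem is $O(2^{0.49N})$ [15]. Thus, in the setting of [3], a logarithmic dependence on $u$ is attainable, but under this assumption it costs time doubly exponential in $m$. For $m=2$ a factor $\log T$ remains between our two exponents.

### 1.3 Unit upper bounds

A *binary constraint satisfaction problem* (binary CSP) has variables over a domain of size $\nu\ge2$ and $s$ constraints. Each constraint lists the allowed pairs of values of two variables.

**Theorem 1.3** *Consider systems (P) with unit bounds and entries in $\{-\Delta,\dots,\Delta\}$.*

*(a) Feasibility can be decided in time $(\Delta+1)^{O(m^2)}\mathrm{poly}(L)$.*

*(b) A binary CSP can be transformed in time $2^{O(s)}\nu^{O(1)}$ into an equivalent such system with $m=O(s)$ and $T\le 2^{O(s)}\nu^{O(1)}$.*

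*(c) A 3-SAT instance with $N$ clauses can be transformed in time $2^{O(\sqrt N)}$ into an equivalent such system with $m=O(\sqrt N)$ and $\Delta=1$.*

*In (b) and (c), $K\le m$ and $b\in\{0,\pm1\}^m$.*

Part (a) is a short combination of ideas from [3] and [16]. The main content is in (b) and (c).

**Corollary 1.4** *Let $f$ be computable and $0<\varepsilon\le1$. The following hold for the systems of Theorem 1.3.*

*(a) Unless FPT = W[1], feasibility cannot be decided in time $f(m)(\Delta+1)^{O(m)}\mathrm{poly}(L)$.*

*(b) Time $f(m)(\Delta+1)^{O(m^{2-\varepsilon})}\mathrm{poly}(L)$ would give time $f'(s)\,\nu^{O(s^{1-\varepsilon})}$ for binary CSP, with $f'$ computable.*

*(c) Time $2^{O(m^{2-\varepsilon})}\mathrm{poly}(L)$ for $\Delta=1$ would give time $2^{O(N^{1-\varepsilon/2})}$ for 3-SAT with $N$ clauses.*

For comparison, [7, Theorem 27] yields the bounds $\nu^{O(s/\sqrt{\log s})}$ and $2^{O(N/\sqrt{\log N})}$ for these two problems. Theorem 1.3(c) loses only a constant factor in the number of rows, so even time $2^{o(m^2/\sqrt{\log m})}\mathrm{poly}(L)$ for $\Delta=1$ would improve on the second bound. We do not rule out a saving of a subpolynomial factor in the exponent $m^2$.

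In all the systems we construct, every feasible point satisfies $Ax=b$. The hardness results therefore apply to the least-squares problem of [3] as well.

## 2 Encoding Subset Sum.

In this section we prove Theorem 1.1(a). Each item is represented by four columns. The leading terms of the upper bounds force one of two pairs of these columns to be used, and the lower-order terms carry the weight of the item.

### 2.1 Quadruples

Let $c,\rho\in\mathbb Z^m$ satisfy $c>0$, $\rho\ne0$ and $c^\top\rho=0$. A *quadruple of value* $v>0$ for $(c,\rho)$ consists of vectors $a^1,\dots,a^4\in\{0,\dots,\Delta\}^m$ such that

$$c^\top a^t=v\ \ (1\le t\le4),\qquad a^1+a^2=a^3+a^4,\qquad a^1-a^2=\rho,\qquad \rho^\top(a^3-a^4)=0. \tag{4}$$

**Example 2.1** *Let $\Delta=8$, $c=(1,3)$ and $\rho=(6,-2)$. The vectors $(8,3),(2,5),(5,4),(5,4)$ form a quadruple of value 17.*

**Lemma 2.2** *If $z\in\{0,1\}^4$ and $\sum_t z_ta^t=a^1+a^2$ for a quadruple, then $z_1=z_2$.*

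*Proof.* Multiplying by $c^\top$ gives $\sum_tz_t=2$. Subtract the common midpoint $(a^1+a^2)/2=(a^3+a^4)/2$ from each vector. The equation becomes
$$(z_1-z_2)\rho+(z_3-z_4)(a^3-a^4)=0.$$
Now multiply by $\rho^\top$. ∎

**Lemma 2.3** *Let $m\ge2$ and $D^m\ge32$. There is an explicit pair $(c,\rho)$ that has a quadruple of value $v$ for every integer $v$ with $2\Delta<v\le D^m/16$.*

*Proof.* First let $\Delta=1$, so that $m\ge5$. Take
$$c=(1,1,1,1,\,2^0,2^1,\dots,2^{m-5}),\qquad \rho=(1,-1,1,-1,0,\dots,0).$$
The four vectors begin with $(1,0,1,0)$, $(0,1,0,1)$, $(1,0,0,1)$ and $(0,1,1,0)$. Each continues with the binary digits of $v-2$. Then (4) holds.

Now let $\Delta\ge2$, and put $R=\lfloor D/3\rfloor$. Take $\rho=(2R,-2,0,\dots,0)$ and
$$c_1=1,\qquad c_2=R,\qquad c_i=R(\Delta-1)D^{i-3}\quad(3\le i\le m).$$
Consider the vectors $a\in\{0,\dots,\Delta\}^m$ with $R\le a_1\le2R-1$ and $1\le a_2\le\Delta-1$. By mixed-radix expansion, $c^\top a$ takes all of the $R(\Delta-1)D^{m-2}$ consecutive integer values starting at $2R$. Since $R\ge D/5$, $\Delta-1\ge D/3$ and $2R\le2\Delta$, these values include the required range. The vectors $a+\rho/2,\ a-\rho/2,\ a,\ a$ have entries in $\{0,\dots,\Delta\}$ and satisfy (4). ∎

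### 2.2 Independent values

Call positive integers $v_1,\dots,v_N$ *independent* if the only integer solution of

$$\sum_i g_i/v_i=0,\qquad |g_i|\le2\Delta\ \ (1\le i\le N) \tag{5}$$

is $g=0$.

**Lemma 2.4** *Under the hypotheses of Theorem 1.1(a), with $C$ large enough, one can compute a pair $(c,\rho)$ and $N$ quadruples for it with independent values, in time polynomial in $m$, $\Delta$ and $N$.*

*Proof.* Let $m=2$. We have $2\Delta<2\sqrt T$, so by Chebyshev's estimate the interval $(2\Delta,T/16]$ contains $\Omega(T/\log T)$ primes when $T$ is large. For large $C$ this number is at least $N$. Use $N$ of these primes as values in Lemma 2.3. Clearing denominators in (5) shows that $v_i$ divides $g_i$, and so $g_i=0$.

Let $m\ge3$. Apply Lemma 2.3 with $m-1$ rows, obtaining $(c',\rho')$, and put $Q=\lfloor D^{m-1}/16\rfloor$. The sum of $p^{-2}$ over all primes is less than $1/2$. Hence at least $\Delta Q/2\ge T/128$ of the integer pairs $(\alpha,\beta)\in[1,\Delta]\times[1,Q]$ are coprime. At most $2\Delta^2\le2T^{2/3}$ pairs have $\beta\le2\Delta$. For large $C$, at least $N$ coprime pairs with $\beta>2\Delta$ remain. Let $(\alpha_i,\beta_i)$ be the first $N$ of them in order of increasing $\beta$. They can be found in polynomial time, because every pair $(1,\beta)$ is coprime.

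Put $B=2\Delta NT^N$, $c=(B,c')$ and $\rho=(0,\rho')$. Take a quadruple of value $\beta_i$ for $(c',\rho')$ and prefix the coordinate $\alpha_i$ to each of its vectors. This gives a quadruple for $(c,\rho)$ of value $v_i=B\alpha_i+\beta_i$.

Suppose $g\ne0$ satisfies (5). Then $B$ is a root of the integer polynomial
$$\phi(\xi)=\sum_i g_i\prod_{j\ne i}(\alpha_j\xi+\beta_j).$$
The fractions $\beta_i/\alpha_i$ are distinct, so $\phi(-\beta_i/\alpha_i)\ne0$ whenever $g_i\neq0$. Thus $\phi$ is not the zero polynomial. Its coefficients have absolute value at most $2\Delta N(\Delta+Q)^{N-1}<B$. But a positive integer root must divide the lowest nonzero coefficient, a contradiction. ∎

### 2.3 The reduction

*Proof of Theorem 1.1(a).* Take the quadruples $a_i^1,\dots,a_i^4$ and the values $v_i$ from Lemma 2.4. Put
$$\Pi=\prod_i v_i,\qquad M=1+\Delta\Big(W+\sum_iw_i\Big).$$
The matrix $A$ has the $4N$ columns $a_i^t$, and $K=2N$. The upper bounds and the right-hand side are

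$$u_{i1}=\frac{M\Pi}{v_i}+w_i,\qquad u_{i2}=\frac{M\Pi}{v_i}-w_i,\qquad u_{i3}=u_{i4}=\frac{M\Pi}{v_i}, \tag{6}$$

$$b=M\sum_i\frac{\Pi}{v_i}\,(a_i^1+a_i^2)+W\rho. \tag{7}$$

All these numbers are integers of polynomial length, and the bounds are positive.

Suppose $\sum_{i\in I}w_i=W$. Set $x_{i1},x_{i2}$ to their upper bounds for $i\in I$, and $x_{i3},x_{i4}$ to their upper bounds for $i\notin I$. Set all other variables to zero. By (4), $Ax=b$, and exactly $2N$ variables are positive.

Conversely, let $x$ be feasible, and let $z$ be the incidence vector of its support. Define
$$d_i=\sum_tz_{it}a_i^t-a_i^1-a_i^2,\qquad g=\sum_i\frac{\Pi}{v_i}d_i,\qquad e=\sum_iw_i(z_{i1}a_i^1-z_{i2}a_i^2)-W\rho .$$
Since $A\ge0$,

$$0\le Ax-b\le\sum_{i,t}z_{it}u_{it}a_i^t-b=Mg+e. \tag{8}$$

The vector $g$ is integral and $\|e\|_\infty<M$, so $g\ge0$. On the other hand,
$$c^\top g=\Pi\Big(\sum_{i,t}z_{it}-2N\Big)\le0.$$
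As $c>0$, we obtain $g=0$.

The entries of each $d_i$ lie in $[-2\Delta,2\Delta]$. Independence, applied to each coordinate of $g$, gives $d_i=0$ for all $i$. By Lemma 2.2, $z_{i1}=z_{i2}$, and therefore
$$e=\Big(\sum_iw_iz_{i1}-W\Big)\rho .$$
Now $e\ge0$ by (8), while $c^\top e=0$. Hence $e=0$, which means that $\sum_iw_iz_{i1}=W$. Note that (8) also gives $Ax=b$. ∎

## 3 Encoding constraint systems.

We turn to unit bounds. Consider a system of constraints on Boolean variables, each given by a clause or a table. Call it *$(k,\lambda)$-spread* if it comes with a partition of the variables into $k$ classes and of the constraints into $k$ groups, such that each group involves at most $\lambda$ variables from each class. Empty classes and groups are allowed.

**Proposition 3.1** *Let $k\ge16$ be a power of 4, and let $D\ge2^\lambda$. A $(k,\lambda)$-spread system can be transformed into an equivalent system (P) with unit bounds, entries in $\{-\Delta,\dots,\Delta\}$, $m=60k+2$, $K=29k+1$, $b\in\{0,\pm1\}^m$ and $n\le D^{O(k)}$. The time is $D^{O(k)}$ times a polynomial in the input length.*

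A spread system may involve as many as $k^2\lambda$ variables, while we have only $O(k)$ rows. The extra information will be carried by the digits of the fractional values in $x$. The proof occupies the next three subsections.

### 3.1 Row and column words

We first pass to a crossword problem. Gourvès, Harutyunyan, Lampis and Melissinos [8] obtain a quadratic-exponent reduction for problems of that kind.

Write $k=q^2$. Let $H$ be the coordinate space over $\mathbb F_2$ with $q$ elements, and number its elements by integers $\langle\alpha\rangle\in\{0,\dots,q-1\}$. Index both the classes and the groups by $G=H\times H$. Let $\Sigma=\{0,\dots,\Delta\}$.

Let $J_{ij}$ be the set of variables of class $i$ that occur in group $j$. Since $2^{|J_{ij}|}\le D$, we can encode the assignments to $J_{ij}$ by distinct symbols of $\Sigma$.

- A *row word* for $i$ is a vector $\omega\in\Sigma^G$ such that each $\omega(j)$ encodes an assignment to $J_{ij}$, and these assignments agree on common variables.
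- A *column word* for $j$ is a vector $\gamma\in\Sigma^G$ such that each $\gamma(i)$ encodes an assignment to $J_{ij}$, and these assignments together satisfy group $j$.

The words can be listed by examining the $D^k$ elements of $\Sigma^G$. The constraint system is satisfiable if and only if there are row words $\omega_i$ and column words $\gamma_j$ with

$$\omega_i(j)=\gamma_j(i),\qquad \text{all } i,j\in G. \tag{9}$$

Re-index the words by putting $X_i(r)=\omega_i(i+r)$ and $Z_j(r)=\gamma_j(j+r)$ for $r\in G$. Then (9) reads $Z_j(r)=X_{j+r}(r)$ for all $j$ and $r$. Write $r=(r_1,r_2)$. This condition holds if and only if there are vectors $Y_{\alpha\beta}\in\Sigma^G$, for $(\alpha,\beta)\in G$, with

$$Y_{\alpha\beta}(r)=X_{\alpha+r_1,\,\beta}(r),\qquad Z_{\alpha\beta}(r)=Y_{\alpha,\,\beta+r_2}(r),\qquad\text{all }\alpha,\beta,r. \tag{10}$$

### 3.2 A single vector equation

The shifts in (10) depend on the coordinate $r$. We want instead a linear equation whose coefficients are the same in every coordinate. For this we use the classical fact that the Walsh–Hadamard transform turns shifts into sign changes.

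For $\theta\in H$ and $\sigma\in\{1,-1\}$, define the vectors

$$F_{1,\theta,\sigma}=\sum_{\alpha,\beta}(-1)^{\theta\cdot\alpha}D^{\langle\beta\rangle}\,(Y_{\alpha\beta}-\sigma X_{\alpha\beta}), \tag{11}$$

$$F_{2,\theta,\sigma}=\sum_{\alpha,\beta}(-1)^{\theta\cdot\beta}D^{\langle\alpha\rangle}\,(Z_{\alpha\beta}-\sigma Y_{\alpha\beta}). \tag{12}$$

There are $4q$ indices $e=(t,\theta,\sigma)$. Call $e$ *active* at $r$ if $\sigma=(-1)^{\theta\cdot r_t}$.

**Lemma 3.2** *For vectors $X_i,Y_i,Z_i\in\Sigma^G$, condition (10) holds if and only if $F_e(r)=0$ whenever $e$ is active at $r$.*

*Proof.* Fix $r$. Put $\bar X_\alpha=\sum_\beta D^{\langle\beta\rangle}X_{\alpha\beta}(r)$, and define $\bar Y_\alpha$ in the same way. If $e=(1,\theta,\sigma)$ is active at $r$, a change of summation index gives
$$F_e(r)=\sum_\alpha(-1)^{\theta\cdot\alpha}\big(\bar Y_\alpha-\bar X_{\alpha+r_1}\big).$$
The matrix $\big((-1)^{\theta\cdot\alpha}\big)$ is nonsingular. So these numbers vanish for all $\theta$ exactly when $\bar Y_\alpha=\bar X_{\alpha+r_1}$ for all $\alpha$. By uniqueness of base-$D$ expansions, this is the first half of (10) at $r$. The second half follows in the same way from (12), with the roles of $\alpha$ and $\beta$ exchanged. ∎

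Next we absorb the inactive coordinates into slack vectors. For each $e$ and each $0\le p<2q$, let $S_{e,p}$ range over the vectors in $\{-\Delta,\dots,\Delta\}^G$ that vanish at every $r$ where $e$ is active. Put
$$E_e=F_e-\sum_{p=0}^{2q-1}D^pS_{e,p}.$$
We always have $|F_e(r)|\le2q(D^q-1)<D^{2q}$, because $2q\le2^q$. Hence $F_e(r)$ has a base-$D$ expansion with $2q$ signed digits. By Lemma 3.2, condition (10) holds if and only if the slack vectors can be chosen so that every $E_e$ is zero.

We now have $3k+8q^2=11k$ unknown vectors, namely the $X_i$, $Y_i$, $Z_i$ and $S_{e,p}$. Call them $V_1,\dots,V_{11k}$. Each $V_j$ ranges independently over a list $\mathcal L_j\subseteq\{-\Delta,\dots,\Delta\}^G$. The lists are the re-indexed row words for $X_i$, all of $\Sigma^G$ for $Y_i$, the re-indexed column words for $Z_i$, and the sets just described for the slack vectors.

Write $E_e=\sum_j\eta_{ej}V_j$, number the indices $e$ from $0$ to $4q-1$, and put $B=D^{2q+1}$. For every choice from the lists, $|E_e(r)|<2D^{2q}\le B$. Integers of absolute value less than $B$ can satisfy $\sum_eB^eE_e(r)=0$ only if they all vanish, since the first nonzero one would be divisible by $B$. So all the $E_e$ vanish if and only if

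$$\sum_{j=1}^{11k}\mu_jV_j=0,\qquad\text{where }\ \mu_j=\sum_eB^e\eta_{ej}. \tag{13}$$

Every $V_j$ has a nonzero coefficient in some $E_e$, and $|\eta_{ej}|<B$. The same divisibility argument shows that $\mu_j\ne0$. Moreover, as $q\ge4$,
$$|\mu_j|<B^{4q}=D^{8k+4q}\le D^{9k}.$$
Negating $\mu_j$ and $\mathcal L_j$ where necessary, we may assume that $0<\mu_j<D^{9k}$.

To summarize, the constraint system is satisfiable if and only if (13) has a solution with $V_j\in\mathcal L_j$ for all $j$.

### 3.3 The system (P)

The multipliers $\mu_j$ are too large to appear in $A$. We generate them from a geometric chain of variables, a device also used for block-structured integer programs [11]. As in the reductions of [9], [10], a tight limit on the support then selects one element from each list.

Put $\ell=9k$, and write $\mu_j=\sum_{p<\ell}\mu_{jp}D^p$ with digits $\mu_{jp}\in\Sigma$. The variables are $y_0,\dots,y_\ell$, $\ y'_0,\dots,y'_{\ell-1}$, and $x_{jV}$ for $V\in\mathcal L_j$. They lie in $[0,1]$ and satisfy

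$$y_\ell=1,\qquad y'_p=y_p,\qquad \Delta y_p+y'_p=y_{p+1}\qquad(0\le p<\ell), \tag{14}$$

$$\sum_{V\in\mathcal L_j}x_{jV}=\sum_{p<\ell}\mu_{jp}\,y_p\qquad(1\le j\le11k), \tag{15}$$

$$\sum_j\sum_{V\in\mathcal L_j}V(r)\,x_{jV}=0\qquad(r\in G). \tag{16}$$

These are $30k+1$ equations with coefficients in $\{-\Delta,\dots,\Delta\}$. We write each as two inequalities and set $K=29k+1$. The number of variables is at most $18k+1+11k(2\Delta+1)^k=D^{O(k)}$.

Equations (14) force $y_p=D^{p-\ell}$ and $y_p'=y_p$, so these $18k+1$ variables are all positive. The right-hand side of (15) is then $\mu_jD^{-\ell}$, which lies in $(0,1)$. Each of the $11k$ lists therefore has at least one positive variable.

By the choice of $K$, each list has exactly one positive variable, say $x_{jV_j}$, and its value is $\mu_jD^{-\ell}$. Equations (16) now become (13). Conversely, any solution of (13) gives a feasible point with these values. This proves Proposition 3.1. ∎

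### 3.4 Applications

*Proof of Theorem 1.3(b).* Discard unconstrained variables, and encode each remaining variable by $h=\lceil\log\nu\rceil$ bits. Each constraint becomes a table on at most $2h$ bits. Let $k$ be the least power of 4 with $k\ge\max\{16,s\}$. Put each constraint in its own group, and assign each bit to a class according to its position modulo $k$.

The resulting system is $(k,\lambda)$-spread with $\lambda=2\lceil h/k\rceil$. Apply Proposition 3.1 with $D=2^\lambda$. We have $k=O(s)$ and $D^k\le2^{2h+2k}\le4^{k+1}\nu^2$. Both $T=D^{60k+2}$ and the running time are therefore at most $2^{O(s)}\nu^{O(1)}$. ∎

*Proof of Theorem 1.3(c).* Replace each occurrence of a variable by a new variable, and join the copies of each variable by a cycle of implications. There are now at most $4N$ clauses, and each variable occurs in at most three of them.

Let $k\ge16$ be the least power of 4 with $k^2\ge100N$. Divide the clauses into $k$ groups of size at most $\lceil4N/k\rceil$. The number of variables that share a group with a given variable is at most
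$$9\lceil4N/k\rceil\le0.36k+9<k.$$
Greedy coloring therefore divides the variables into $k$ classes so that no group involves two variables of one class. The system is $(k,1)$-spread, and Proposition 3.1 applies with $\Delta=1$. ∎

*Proof of Corollary 1.4.* Finding a clique of size $\kappa$ in a graph with $\nu$ vertices is a binary CSP with $\binom\kappa2$ constraints, and it is W[1]-hard [6]. By Theorem 1.3(b), an algorithm with running time $f(m)T^{O(1)}\mathrm{poly}(L)$ would solve it in time $f'(\kappa)\nu^{O(1)}$. This proves (a).

Part (b) follows from the same reduction, since $(\Delta+1)^{m^{2-\varepsilon}}=T^{m^{1-\varepsilon}}$. For (c), substitute $m=O(\sqrt N)$ and $L\le2^{O(\sqrt N)}$ from Theorem 1.3(c). ∎

## 4 Algorithms.

### 4.1 Arbitrary upper bounds

We group equal columns and describe the capacity of each group by a concave piecewise linear function. This is the technique of Bredereck, Faliszewski, Niedermeier, Skowron and Talmon [2].

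*Proof of Theorem 1.1(b).* There are at most $T$ distinct columns. Suppose column $a$ occurs $n_a$ times, with bounds $u_{a,1}\ge\dots\ge u_{a,n_a}$. Let $U_a(p)$ be the sum of the first $p$ of these bounds. Introduce integer variables $p_a,y_a$ with the constraints

$$0\le p_a\le n_a,\qquad \sum_ap_a\le K,\qquad \sum_ay_a\,a\ge b, \tag{17}$$

$$0\le y_a\le U_a(i)+u_{a,i}(p_a-i)\qquad(1\le i\le n_a). \tag{18}$$

By concavity, (18) is equivalent to $0\le y_a\le U_a(p_a)$ for integers $0\le p_a\le n_a$.

Given a feasible $x$, let $p_a$ count its positive variables with column $a$, and put $y_a=U_a(p_a)$. Since $A\ge0$, this satisfies (17) and (18). Conversely, given a solution of (17) and (18), set the first $p_a$ variables with column $a$ to their upper bounds, and all others to zero. The resulting point is feasible for (P). ∎

*Proof of Corollary 1.2.* The problem is in NP: guess the support and solve a linear program. For hardness, apply Theorem 1.1(a) with $m=2$ and $\Delta=\lceil\sqrt{CN\log N}\,\rceil$, or with $\Delta=1$ and $m=\max\{3,\lceil\log(CN)\rceil\}$. Then add polynomially many zero columns to obtain $\Delta\le n^\varepsilon$ or $m\le\varepsilon\log n$, respectively. This proves (a).

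Part (b) follows from Theorem 1.1(b) and [13], [12]. For (c), choose the parameter that is not fixed as small as possible subject to $m\ge3$ and $T\ge CN$. Then $T=O(N)$, and Theorem 1.1(a) gives the claim. ∎

### 4.2 Unit upper bounds

We use the following result of Rohwedder and Węgrzycki [16, Theorem 6]. An integer program with $p$ bounded variables and $d$ equations, whose matrix entries have absolute value at most $\Delta$, can be solved in $p^{d+1}\cdot O(d\Delta)^d$ times polynomial time. The separation of $x$ into an integral and a fractional part follows [3].

*Proof of Theorem 1.3(a).* There are at most $(2\Delta+1)^m\le T^2$ distinct columns. Suppose (P) is feasible. Fix the support of a solution and pass to a vertex of the resulting polytope. This gives a solution with at most $m$ fractional coordinates.

Enumerate the multiset of columns of these coordinates. There are at most $(T^2+1)^m$ choices. For each choice, set aside a corresponding set $F$ of variables with $|F|\le K$, and let $A'$ consist of the remaining columns. We must decide whether there are $\xi\in[0,1]^F$ and a $0/1$ vector $z$ with
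$$A_F\xi+A'z\ge b,\qquad \sum_jz_j\le K-|F|.$$

Since $A'z$ is integral, such a pair exists if and only if, for some integer vector $b'$ with $\|b'-b\|_\infty\le m\Delta$, both of the following systems are feasible:

$$A_F\xi\ge b-b',\qquad \xi\in[0,1]^F; \tag{19}$$

$$A'z\ge b',\qquad \sum_jz_j\le K-|F|,\qquad z_j\in\{0,1\}. \tag{20}$$

For sufficiency, add the inequalities. For necessity, take $b'=\lceil b-A_F\xi\rceil$. There are $(2m\Delta+1)^m\le T^{2m}$ candidates for $b'$.

System (19) is a linear program. In (20), merge the variables with equal columns into bounded integer variables, and add bounded slack variables. This leaves $m+1$ equations in at most $T^2+m+1$ variables, which the cited algorithm solves in time $T^{O(m)}\mathrm{poly}(L)$. The total time is $T^{O(m)}\mathrm{poly}(L)=(\Delta+1)^{O(m^2)}\mathrm{poly}(L)$. ∎
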